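\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Online Asymmetric Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymmetric random projections can estimate inner products between vectors from two sources far more accurately than oblivious ones. They are built from covariances that must be known before the first vector is projected. We ask whether this knowledge is needed. Suppose that independent samples from two unknown distributions arrive alternately, and that each must be replaced, on arrival and for good, by $k$ numbers. We give an unbiased scheme, with one scale parameter, whose mean absolute error is within a constant factor of the guarantee of the optimal offline pre-processing. This holds for all distributions with finite second moments, in every dimension $d$ and for every stream length $n$, although the optimal pre-processing itself cannot be learned from $o(d)$ samples. For the $\ell_p$ mean of the errors, $1\le p\le 2$, the minimax price of being online is $\Theta(\min(\kappa,n)^{1-1/p})$, where $\kappa$ is the kurtosis of the sources. A variant matches the error of any unbiased offline sketch on 99\% of the pairs, using a constant factor more dimensions.
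\end{abstract}

\section{Introduction}

A random projection (RP) compresses vectors while approximately preserving their inner products \cite{JL84}. Because it does not look at the data, it can be applied to each vector as soon as that vector appears. Ryder, Karnin and Liberty \cite{RKL19} showed how much can be gained by giving up this property. When $x$ and $w$ come from two known distributions, they project $Ax$ and $A^{-\top}w$ for a suitable matrix $A$. The estimate of $\ip{x,w}$ stays unbiased, and its variance can drop by an arbitrarily large factor.

In this paper we ask whether one can have this accuracy without having the data in advance. Consider a growing collection of items and a growing collection of users. Every vector is compressed when it arrives, and the original is discarded. Any item may later be compared with any user.

There are good reasons to expect a negative answer. Learning a useful $A$ can take a number of samples proportional to the dimension. Moreover, $A$ cannot simply be revised along the way, since vectors compressed with different matrices no longer give unbiased estimates.

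The answer is nevertheless positive. We replace $A$ by a pre-processing step that opens one new coordinate per arrival and preserves all inner products between the two sources exactly. Any standard RP can be applied after it. We prove three results for i.i.d.\ sources whose samples arrive alternately.
\begin{itemize}
\item The mean absolute error over all pairs matches the optimal guarantee of \cite{RKL19} up to an absolute constant. Only second moments are assumed, and there is no warm-up period. For the $\ell_p$ mean of the errors we lose a factor $\min(\kappa,n)^{1-1/p}$. Thus the root mean squared error is also matched when the kurtosis $\kappa$ is bounded, as it is for Gaussian data (Theorem~\ref{thm:main}).
\item If 1\% of the pairs may be inaccurate, a variant competes with every unbiased offline sketch, including non-linear sketches designed for the two distributions (Theorem~\ref{thm:tail}).
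\item The factor $\min(\kappa,n)^{1-1/p}$ is optimal among all unbiased online sketches (Theorem~\ref{thm:lower}).
\end{itemize}
The algorithm stores no input vector and computes no SVD. It spends $O(d^2+dk)$ time per arrival, the same order as applying a dense matrix $A$ and then an RP. Our results are theoretical. The constants in the proofs are large, and we report no experiments.

\section{Comparison with Previous Results}

The closest work is \cite{RKL19}, from which we take the two-source model, the benchmark and the use of an RP as a black box. The same balancing of two covariances appears in recent work on quantized matrix products \cite{SMV26}. The best unbiased approximation of a known matrix by a random matrix of given rank was found by Benzing et al.\ \cite{BGM19}, and a simpler construction was given by Barnes, Cameron and Howard \cite{BCH25}. It keeps the leading singular components exactly, so it can be much better than the projection of \cite{RKL19}. Theorem~\ref{thm:tail} competes with this stronger benchmark. All of these methods need the data, or their covariances, beforehand. We know of no earlier online sketch that approaches either benchmark.

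Online PCA \cite{BGKL15,KL15} also assigns each arriving vector a final low dimensional image. It treats one source, controls reconstruction error, and gives biased inner products. Streaming algorithms for matrix products, such as co-occurring directions \cite{MMG17}, receive the coordinates one at a time and may rewrite their sketch until the stream ends.

Nikolov, Tang and Ullman \cite{NTU26} factor a matrix whose rows, or whose columns, arrive online. They compete with the $\gamma_2$ norm up to logarithmic factors on worst case inputs. In their model one side of the matrix is fixed, and the vectors attached to that side keep receiving new coordinates. Here both sides arrive and all vectors are final. This is why we need an assumption on the arrivals (Remark~\ref{rem:order}), and neither result implies the other.

Several of our tools are known. The algorithm is a randomly thinned Gaussian elimination on a quasi-definite matrix, and Vanderbei \cite{Van95} showed that such matrices can be factored in any order. Lemma~\ref{lem:loo} is the standard exchangeability bound for leverage scores \cite{CLM15,MR22}. Determinants are used to sum online leverage scores in \cite{CMP16}, where the scores are capped at one and the bound involves the dimension. We need a dimension-free bound for uncapped scores, which we prove in Lemma~\ref{lem:large}.

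\section{Online Data Dependent Random Projections}\label{sec:main}

Let $\X,\W$ be distributions over $\R^d$ with finite second moments $\Sigma_X=\E xx^\top$ and $\Sigma_W=\E ww^\top$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\Sigma_X^{1/2}\Sigma_W^{1/2}$, padded with zeros, and put
\[
\nu=\sum_a\sigma_a,\qquad \nu_q=\sum_{a>q}\sigma_a .
\]
The \emph{kurtosis} is the least $\kappa\in[1,\infty]$ such that $\E\ip{u,x}^4\le\kappa(\E\ip{u,x}^2)^2$ for all $u$, and likewise for $w$. The letters $c,C$ denote positive absolute constants. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Offline Random Projections}

\begin{definition}
A random matrix $R$ with $k$ rows is a \emph{valid random projection} with constant $\gamma$ if for all $u,v$,
\[
\E\ip{Ru,Rv}=\ip{u,v},\qquad \Var\ip{Ru,Rv}\le\gamma^2\|u\|^2\|v\|^2/k .
\]
\end{definition}

Every projection that is valid in the sense of \cite{RKL19} satisfies this definition. Independent signs or Gaussians of variance $1/k$ give $\gamma=\sqrt2$. If $R$ is applied to $Ax$ and $A^{-\top}w$ for independent $x\sim\X$ and $w\sim\W$, the average variance is at most $\gamma^2\Phi(A)/k$, where $\Phi(A)=\E\|Ax\|^2\,\E\|A^{-\top}w\|^2$. The optimal pre-processing of \cite{RKL19} gives\footnote{For invertible covariances, their minimizer turns both covariances into $\diag(\sigma_a)$. The singular case follows by a limit. Their expression for the minimum in terms of the eigenvalues of $\Sigma_X$ and $\Sigma_W$ applies when these matrices commute. See also \cite[Lemma 5.1]{SMV26}.}
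\[
\inf_A\Phi(A)=\nu^2 .
\]
The offline error that we wish to match is therefore $\nu/\sqrt k$. Fitting $A$ on a short prefix of the data does not achieve it.

\begin{lemma}\label{lem:freeze}
Let $d$ be divisible by $4$. For every rule that chooses $A$ from $d/4$ samples of each source, there are Gaussian sources with $\nu=0$ and $\E\Phi(A)\ge\Phi(I)/8>0$.
\end{lemma}

\subsection{Online Sketches}

Independent samples arrive in the order $x_1,w_1,x_2,w_2,\dots,x_n,w_n$, with $x_s\sim\X$ and $w_t\sim\W$.

\begin{definition}
An \emph{online sketch} of dimension $k$ maps each arrival to a vector $\tilde x_s$ or $\tilde w_t$ in $\R^k$. This vector may depend on the arrivals so far, on a random seed $\theta$ and on random coins $R$. The stream, the seed and the coins are independent. The sketch is \emph{unbiased} if $\E_R\ip{\tilde x_s,\tilde w_t}=\ip{x_s,w_t}$ for every stream, every seed and all $s,t$. Its errors are
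\[
\err_{st}=\Big(\E_R\big(\ip{\tilde x_s,\tilde w_t}-\ip{x_s,w_t}\big)^2\Big)^{1/2},
\qquad
\Err_p=\E\Big(\frac1{n^2}\sum_{s,t\le n}\err_{st}^p\Big)^{1/p},
\]
where the last expectation is over the stream and the seed.
\end{definition}

By Jensen's inequality, $\Err_1$ bounds the expected mean absolute error of the $n^2$ estimates, and $\Err_2$ bounds their expected root mean squared error. The offline guarantee is $\Err_p\le\gamma\nu/\sqrt k$ for $1\le p\le2$.

\subsection{Our Solution}

There is an easy way to preserve inner products online. Fix a scale $\tau>0$. Each arrival opens a new coordinate and writes $\sqrt\tau$ in it. Each later vector from the other source writes there the required inner product divided by $\sqrt\tau$. The trouble is that the squared norms grow linearly with time. We will let the old coordinates predict each inner product, so that the new coordinate only has to carry the prediction error.

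Number the arrivals $i=1,\dots,2n$. Represent $x_s$ by $\xi_i=(x_s,0)\in\R^{2d}$ with sign $\chi_i=1$, and $w_t$ by $\xi_i=(0,w_t)$ with sign $\chi_i=-1$. The seed consists of two independent uniform numbers $\theta_X,\theta_W\in[1/2,1]$. Call $x_s$ \emph{active} if $\ceil{\theta_Xs}>\ceil{\theta_X(s-1)}$, so that exactly $\ceil{\theta_Xs}$ of $x_1,\dots,x_s$ are active. Define the active $w_t$ in the same way from $\theta_W$. Starting from $\Omega_0=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, set
\begin{equation}\label{eq:rec}
\pi_i=\tau+\chi_i\,\xi_i^\top\Omega_{i-1}\xi_i,\qquad
h_i=\frac{\Omega_{i-1}\xi_i}{\sqrt{\pi_i}},\qquad
\Omega_i=\begin{cases}\Omega_{i-1}-\chi_ih_ih_i^\top&\text{if $i$ is active,}\\ \Omega_{i-1}&\text{otherwise.}\end{cases}
\end{equation}
The pre-processed version of arrival $i$ is the vector $z_i\in\R^{2n}$ given by
\[
z_i(j)=\begin{cases}
\ip{h_j,\xi_i}&\text{if $j<i$ and $j$ is from the other source,}\\
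\chi_j\ip{h_j,\xi_i}&\text{if $j<i$ and $j$ is active and from the same source,}\\
\sqrt{\pi_i}&\text{if $j=i$,}\\
0&\text{otherwise.}
\end{cases}
\]
Its sketch is $Rz_i$, where $R$ is a valid $k\times2n$ random projection.

\begin{lemma}\label{lem:exact}
For every stream and seed we have $\pi_i\ge\tau$ and $\ip{z_{2s-1},z_{2t}}=\ip{x_s,w_t}$ for all $i,s,t$. Hence $Rz_i$ is an unbiased online sketch.
\end{lemma}

If all arrivals were active, \eqref{eq:rec} would be Gaussian elimination, in order of arrival, on $\left(\begin{smallmatrix}\tau I&M\\M^\top&-\tau I\end{smallmatrix}\right)$ with $M_{st}=\ip{x_s,w_t}$. The reason for the random rates is as follows. Each squared coordinate of $z_i$ before the last is the change in the value of a ridge regression when one vector is added. This value rises with one source and falls with the other, so the changes do not telescope along the stream. After averaging over the rates, they do.

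\begin{theorem}\label{thm:main}
For all $\X,\W$, all $n,k\ge1$, all $\tau>0$ and all $p\in[1,2]$, the sketch above satisfies
\[
\Err_p\le\frac{C\gamma}{\sqrt k}\Big(\tau+\min(\kappa,n)^{2-2/p}\,\frac{\nu^2}{\tau}\Big).
\]
In particular, $\tau=\min(\kappa,n)^{1-1/p}\nu$ gives $\Err_p\le2C\gamma\min(\kappa,n)^{1-1/p}\,\nu/\sqrt k$.
\end{theorem}

For $p=1$ this is the offline guarantee up to a constant, even if $\kappa=\infty$. The scale can also be set from a target error $\epsilon$, with no knowledge of the data. Taking $\tau=\epsilon\sqrt k$ gives $\Err_1=O(\gamma\epsilon)$ whenever $k\ge\nu^2/\epsilon^2$, which is the dimension that the offline guarantee calls for.

When a few singular values dominate, an offline sketch can do better by handling them exactly. So can ours. The \emph{split sketch} keeps the first $2k$ coordinates of $z_i$ unchanged and applies $R$ to the rest. It is online and unbiased, and its dimension is $3k$.

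\begin{theorem}\label{thm:tail}
For all $\X,\W$, all $s,t\le n$, all integers $q\ge0$ and all $\epsilon>0$, the split sketch satisfies
\begin{equation}\label{eq:tail}
\Pr\big[\,|\ip{\tilde x_s,\tilde w_t}-\ip{x_s,w_t}|>\epsilon\,\big]\le\frac{4\gamma^2\tau^2}{k\epsilon^2}+\frac{90\,\nu_q}{\tau}+\frac{120\,q}{k}.
\end{equation}
Suppose further that there is a random pair of maps $f,g:\R^d\to\R^q$ for which $\ip{f(x),g(w)}$ is an unbiased estimate of $\ip{x,w}$, with mean squared error at most $\epsilon^2$ over $\X\times\W$. If $0<\delta<1$, $k\ge q/\delta^3$ and $\tau=\epsilon\sqrt{\delta k}$, then the probability in \eqref{eq:tail} is at most $(4\gamma^2+250)\delta$.
\end{theorem}

The maps $f,g$ may be non-linear and may depend on both distributions. The online sketch uses only $\epsilon$, $\delta$ and $k$. Finally, the loss in Theorem~\ref{thm:main} cannot be avoided by any other method.

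\begin{theorem}\label{thm:lower}
Let $n\ge Ck$, $3\le\kappa\le n$ and $p\in[1,2]$, and let $d$ be large enough in terms of $n$. For every unbiased online sketch of dimension $k$ there are sources with kurtosis at most $\kappa$ and $\nu\le1$ on which
\[
\Err_p\ge c\,\kappa^{1-1/p}/\sqrt k .
\]
For sketches that may be biased, the same holds with $\sqrt n$ in place of $\sqrt k$.
\end{theorem}

Thus, for $\kappa\ge3$ and $n\ge Ck$, the minimax error of unbiased online sketches over sources with $\nu\le1$ and kurtosis at most $\kappa$ is $\Theta(\min(\kappa,n)^{1-1/p}/\sqrt k)$. In the range $1\le p\le 2$, a distribution-free constant factor is possible exactly when $p=1$. When $n$ is a large constant multiple of $k$, allowing bias does not change the rate.

\section{Applications}

We describe the implementation, and then revisit the two applications of \cite{RKL19}.

\subsection{Fast Matrix Multiplication}

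Let the $x_s$ and $w_t$ be the columns of $X$ and $W$. Algorithm~\ref{alg:main} computes $Rz_i$ without forming $z_i$, using $O(d^2+dk)$ memory and $O(d^2+dk)$ arithmetic operations per column. With independent signs, the columns of $R$ can be drawn as needed and $n$ need not be known. For the split sketch, replace $r_i$ by $(e_i,0)\in\R^{2k}\times\R^k$ when $i\le2k$, and by $(0,r_i)$ afterwards.

\begin{algorithm}[ht]
\caption{Online Asymmetric Random Projection}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} scale $\tau$, target dimension $k$, stream $x_1,w_1,x_2,w_2,\dots$
\STATE Draw $\theta_X,\theta_W$. Set $\Omega\gets\Omega_0$ and $B_{1},B_{-1}\gets0\in\R^{k\times2d}$.
\FOR{each arrival $\xi$ with sign $\chi$}
\STATE $r\gets$ next column of $R$;\quad $\pi\gets\tau+\chi\,\xi^\top\Omega\xi$;\quad $h\gets\Omega\xi/\sqrt\pi$
\STATE {\bfseries Output:} $B_\chi\xi+\sqrt\pi\,r$
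\STATE $B_{-\chi}\gets B_{-\chi}+rh^\top$
\IF{the arrival is active}
\STATE $B_\chi\gets B_\chi+\chi\,rh^\top$;\quad $\Omega\gets\Omega-\chi\,hh^\top$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\tau=\sqrt\kappa\,\nu$, Theorem~\ref{thm:main} gives
\[
\E\|\tilde X^\top\tilde W-X^\top W\|_F=O\big(n\nu\sqrt{\kappa/k}\big)\qquad\text{for every }n.
\]
As an example, take centered Gaussian sources whose covariances have eigenvalues $a^{-2}$ and $(d+1-a)^{-2}$, $a=1,\dots,d$, in a common Hadamard basis. Both covariances have constant diagonals, so the diagonal pre-processing of \cite{RKL19} does no better than an oblivious RP, whose error has order $1/\sqrt k$. On the other hand $\nu=\sum_a1/(a(d+1-a))=\Theta(\log d/d)$. The online sketch gains a factor of order $d/\log d$, also on streams much shorter than $d$.

\subsection{Linear regression and classification}

Let the $x_s$ be data points, and let the $w_t$ be linear models drawn independently from an unknown prior. Because this prior is unavailable, \cite{RKL19} either take it to be isotropic or tune a scaling exponent. For evaluating the models on compressed data, no guess about the shape of the prior is needed. With $\tau=\nu$, Theorem~\ref{thm:main} shows that the average of any $1$-Lipschitz loss over all points and models changes by $O(\nu/\sqrt k)$ in expectation. In the setting of Theorem~\ref{thm:tail}, a predicted label changes with probability at most $\Pr[|\ip{x,w}|\le\epsilon]+O(\delta)$. These statements concern evaluation, not training on the sketches.

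\section{Future Directions}

Our upper bounds use independent samples that arrive at equal rates. Do they hold for two fixed collections of vectors presented in random order? What is the best constant in Theorem~\ref{thm:main} for Gaussian sources? Can the $2d\times2d$ matrix $\Omega$ be replaced by a state of size $O(dk)$ without introducing bias? A positive answer to the last question would make the method as cheap as a dense oblivious projection.

\appendix
\section{Proofs of Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proofs of Lemmas~\ref{lem:freeze} and~\ref{lem:exact}}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Let $\Pi$ be a uniformly random orthogonal projection of rank $d/2$, and take $\X=N(0,\Pi)$ and $\W=N(0,I-\Pi)$. Then $\nu=0$ and $\Phi(I)=(d/2)^2$. Condition on the samples and on $A$. Let $P$ project onto the orthogonal complement $\mathcal V$ of the samples, which has dimension $d/2$. By rotation invariance, $\Pi'=\Pi P$ is a uniformly random projection of rank $d/4$ inside $\mathcal V$.

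For a unit vector $u\in\mathcal V$, the variable $\|\Pi'u\|^2$ has law $\mathrm{Beta}(d/8,d/8)$, with mean $1/2$ and variance $1/(d+4)\le1/8$. Hence $\E\|\Pi'u\|^2\|(P-\Pi')v\|^2\ge(\frac14-\frac18)\|u\|^2\|v\|^2$ for all $u,v\in\mathcal V$. Summing over the rows of $AP$ and $A^{-\top}P$ and applying Cauchy--Schwarz gives
\[
\E\Phi(A)\ge\E\|A\Pi'\|_F^2\|A^{-\top}(P-\Pi')\|_F^2\ge\tfrac18\|AP\|_F^2\|A^{-\top}P\|_F^2\ge\tfrac18(\Tr P)^2=\tfrac18\Phi(I).
\]
The bound holds on average over $\Pi$, so it holds for some $\Pi$.
\end{proof}

We will use the ridge regression identity
\begin{equation}\label{eq:ridge}
\min_\alpha\ \mu\|\alpha\|^2+\|b-M\alpha\|^2=b^\top(I+MM^\top/\mu)^{-1}b\qquad(\mu>0).
\end{equation}
For a vector $x$ and matrices $U,V$ with $d$ rows, define
\[
L(x;U,V)=\min_\alpha\ \tau\|\alpha\|^2+\tau^{-1}\|V^\top(x-U\alpha)\|^2\ \ge0 .
\]

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
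Let the columns of $U_i$ and $V_i$ be the active $x$'s and the active $w$'s among the first $i$ arrivals. Put $S=U_iU_i^\top/\tau$, $T=V_iV_i^\top/\tau$ and $\Gamma_i=\left(\begin{smallmatrix}S&I\\I&-T\end{smallmatrix}\right)$. Since $S,T\succeq0$, the matrix $I+ST$ is invertible, and multiplying out shows that
\[
\Gamma_i^{-1}=\begin{pmatrix}T(I+ST)^{-1}&(I+TS)^{-1}\\(I+ST)^{-1}&-S(I+TS)^{-1}\end{pmatrix}.
\]
By \eqref{eq:ridge}, $x^\top T(I+ST)^{-1}x=L(x;U_i,V_i)$, and symmetrically for the other diagonal block. We claim that $\Omega_i=\Gamma_i^{-1}$, so that
\begin{equation}\label{eq:value}
(x,0)^\top\Omega_i(x,0)=L(x;U_i,V_i),\qquad-(0,w)^\top\Omega_i(0,w)=L(w;V_i,U_i).
\end{equation}
The claim is clear for $i=0$. If it holds for $i-1$, then $\pi_i\ge\tau$ by \eqref{eq:value}. For active $i$ we have $\Gamma_i=\Gamma_{i-1}+\chi_i\xi_i\xi_i^\top/\tau$, and \eqref{eq:rec} is the Sherman--Morrison formula for its inverse. For inactive $i$ neither matrix changes. This proves the claim.

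Now let $i<i'$ be arrivals from different sources. Each $j<i$ shares its source with exactly one of them. Therefore
\[
\ip{z_i,z_{i'}}=\sum_{j<i\text{ active}}\chi_j\ip{h_j,\xi_i}\ip{h_j,\xi_{i'}}+\sqrt{\pi_i}\ip{h_i,\xi_{i'}}
=\xi_i^\top(\Omega_0-\Omega_{i-1})\xi_{i'}+\xi_i^\top\Omega_{i-1}\xi_{i'} .
\]
This equals $\xi_i^\top\Omega_0\xi_{i'}$, the required inner product.
\end{proof}

\subsection{Reduction to one source}

Dividing all input vectors by $\sqrt\tau$ and replacing $\tau$ by $1$ divides every $z_i$ by $\sqrt\tau$ and every $\sigma_a$ by $\tau$. We therefore assume $\tau=1$ in the upper bounds. We treat the arrivals $x_s$. The same arguments apply to $w_s$ with the sources exchanged.

For a sequence of vectors $y_1,y_2,\dots$ define
\[
P_m=\Big(I+m\sum_{j<m}y_jy_j^\top\Big)^{-1},\qquad
Q_{m_0,N}=m_0P_{m_0}+\sum_{m_0<m\le N}P_m,\qquad Q_N=Q_{1,N}.
\]
We have $I=P_1\succeq P_2\succeq\cdots$, so $Q_{m_0,N}\succeq mP_m$ for $m_0\le m\le N$. By \eqref{eq:ridge},
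\begin{equation}\label{eq:P}
y^\top P_my=\min_\alpha\ \frac{\|\alpha\|^2}{m}+\Big\|y-\sum_{j<m}\alpha_jy_j\Big\|^2 .
\end{equation}

Let $\E'$ denote expectation over $\theta_W$ and the $w$'s, with $\theta_X$ and the $x$'s fixed.

\begin{lemma}\label{lem:norm}
Let $0\le\ell<s$, and let $z$ be $z_{2s-1}$ with its first $2\ell$ coordinates removed. Let $y=\Sigma_W^{1/2}x_s$, and let $y_1,y_2,\dots$ be the images of the active $x$'s under $\Sigma_W^{1/2}$. Put $m_0=\max(1,\ceil{\ell/2})$ and $N=\ceil{s/2}$. Then $\|z\|^2\ge1$ and
\[
\E'\|z\|^2\le1+14\,y^\top Q_{m_0,N}\,y .
\]
\end{lemma}

\begin{proof}
Write $i=2s-1$ and $\xi=\xi_i$. Clearly $\|z\|^2\ge\pi_i\ge1$. By \eqref{eq:rec}, with both sums over $2\ell<j<i$,
\[
\pi_i=1+\xi^\top\Omega_{2\ell}\xi+\sum_{j\text{ an active }w}\ip{h_j,\xi}^2-\sum_{j\text{ an active }x}\ip{h_j,\xi}^2 .
\]
In $\|z\|^2$, the last sum cancels the coordinates that belong to active $x$'s. Hence
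\begin{equation}\label{eq:norm}
\|z\|^2\le1+L(x_s;U_{2\ell},V_{2\ell})+2\sum_{2\ell<j<i,\ j\text{ a }w}\ip{h_j,\xi}^2 .
\end{equation}

For a fixed matrix $U$, let $F_U(q)=\E L(x_s;U,V)$, where $V$ consists of $q$ independent samples of $\W$. This function is nondecreasing, and $F_U(0)=0$. Suppose that $t\ge1$ and that $U$ contains the first $\ceil{t/2}-1$ active $x$'s. Moving the expectation inside the minimum and using \eqref{eq:P} gives
\begin{equation}\label{eq:F}
F_U(t)\le\min_\alpha\ \|\alpha\|^2+t\|\Sigma_W^{1/2}(x_s-U\alpha)\|^2\le t\,y^\top P_{\ceil{t/2}}\,y .
\end{equation}

Let arrival $j$ be $w_t$, and put $U=U_{j-1}$. At least $t-1$ of the $x$'s precede it, and at least half of them are active, so \eqref{eq:F} applies. The vector $h_j$ does not depend on whether $j$ is active. Thus \eqref{eq:rec} and \eqref{eq:value} give, in either case,
\[
\ip{h_j,\xi}^2=L(x_s;U,[V_{j-1},w_t])-L(x_s;U,V_{j-1}).
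\]
The matrix $V_{j-1}$ has $\ceil{\theta_W(t-1)}$ columns. This number lies in $\{0,\dots,t-1\}$ and takes each value with probability at most $3/t$. Indeed, this is trivial for $t\le3$, and for larger $t$ the probability is at most $2/(t-1)$. Given $\theta_W$, the columns of $[V_{j-1},w_t]$ are independent samples of $\W$. Therefore
\[
\E'\ip{h_j,\xi}^2\le\frac3t\sum_{q=0}^{t-1}\big(F_U(q+1)-F_U(q)\big)=\frac3tF_U(t)\le3\,y^\top P_{\ceil{t/2}}\,y .
\]
The sum in \eqref{eq:norm} involves only $\ell<t\le s$, and each value of $\ceil{t/2}$ occurs at most twice. Also, \eqref{eq:F} with $t=\ell$ gives $\E'L(x_s;U_{2\ell},V_{2\ell})\le2m_0\,y^\top P_{m_0}y$, and the left side is zero if $\ell=0$. So
\[
\E'\|z\|^2\le1+2m_0\,y^\top P_{m_0}y+12\sum_{m=m_0}^Ny^\top P_my\le1+14\,y^\top Q_{m_0,N}\,y .\qedhere
\]
\end{proof}

The matrix $Q_{m_0,N}$ depends only on $y_1,\dots,y_{N-1}$, and these come from arrivals before $x_s$. Given $\theta_X$, the vectors $y,y_1,\dots,y_{N-1}$ are therefore i.i.d. Their second moment is $\Lambda=\Sigma_W^{1/2}\Sigma_X\Sigma_W^{1/2}$, which has eigenvalues $\sigma_a^2$, and their kurtosis is at most $\kappa$.

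\subsection{Sums of leverage scores}

In this subsection $y,y_1,y_2,\dots$ is an infinite i.i.d.\ sequence with the properties just listed. Put
\[
\lambda_m=m\,y_m^\top P_my_m .
\]
This variable has the same law as $m\,y^\top P_my$. The first lemma controls its small values and the second controls its large values.

\begin{lemma}\label{lem:loo}
$\displaystyle\E\frac{\lambda_m}{1+\lambda_m}\le\sum_a\frac{m\sigma_a^2}{1+m^2\sigma_a^2}$.
\end{lemma}

\begin{proof}
Let $G=\sum_{j\le m}y_jy_j^\top$. By Sherman--Morrison, $\lambda_m/(1+\lambda_m)=y_m^\top(G+I/m)^{-1}y_m$. By exchangeability, its expectation is $\frac1m\E\Tr G(G+I/m)^{-1}$. This trace is concave in $G$, and $\E G=m\Lambda$. Apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:large}
$\displaystyle\E\sum_{m:\ \lambda_m>1}\frac{\sqrt{1+\lambda_m}}{m}\le C\nu$.
\end{lemma}

\begin{proof}
By monotone convergence we may restrict the sum to $m\le N$. We may also work in the range of $\Lambda$. Let $\delta_m=\sqrt{1+\lambda_m}/m$. Let $\delta_q^*$ be the $q$th largest term of the sum, or zero if there are fewer than $q$ terms. We bound $\E\delta_q^*$ for each fixed $q$.

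Suppose that $\delta_q^*>0$, and let $J$ be the set of indices of the $q$ largest terms. Let $Y$ have columns $y_m/\sqrt m$ for $m\in J$. The vectors $(y_m/\sqrt m,\ e_m/m)$, $m\in J$, have Gram matrix $Y^\top Y+\diag(m^{-2})$. The squared distance from the vector with index $m$ to the span of those with smaller indices is
\[
\frac1{m^2}+\frac1m\min_\alpha\Big(\Big\|y_m-\sum_{j\in J,\,j<m}\alpha_jy_j\Big\|^2+\sum_{j\in J,\,j<m}\frac{\alpha_j^2}{j}\Big)
\ge\frac1{m^2}+\frac{y_m^\top P_my_m}{m}=\delta_m^2,
\]
by \eqref{eq:P}. So the Gram determinant is at least $\prod_{m\in J}\delta_m^2$. Let $\Delta=\diag(\delta_m)_{m\in J}$, and write $s_a(\cdot)$ for singular values. For $m\in J$ we have $m^{-2}\le\delta_m^2/2$ and $\delta_m\ge\delta_q^*$. Hence
\[
1\le\det\big(\tfrac12I+\Delta^{-1}Y^\top Y\Delta^{-1}\big)\le2^{-q}\prod_{a\le q}\big(1+2s_a(Y)^2/(\delta_q^*)^2\big).
\]
Taking logarithms and using $\log(1+u)\le6u^{1/6}$, we get
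\begin{equation}\label{eq:third}
\delta_q^*\le10^3\Big(\frac1q\sum_{a\le q}s_a(Y)^{1/3}\Big)^3 .
\end{equation}

Put $\eta_q=(q^{-1}\sum_{a>q}\sigma_a^2)^{1/2}$ and $T=\Lambda^{1/2}+\eta_qI$. Horn's inequality \cite[Theorem 3.3.14]{HJ91} states that $\sum_{a\le q}s_a(AB)^\beta\le\sum_{a\le q}s_a(A)^\beta s_a(B)^\beta$ for every $\beta>0$. Apply it to $Y=T\cdot T^{-1}Y$ with $\beta=1/3$, and then apply H\"older's inequality with exponents $3/2$ and $3$. Writing $\|\cdot\|_*$ for the sum of the singular values, \eqref{eq:third} becomes
\begin{equation}\label{eq:horn}
\delta_q^*\le10^3\Big(\frac1q\sum_{a\le q}\sqrt{\sigma_a+\eta_q}\Big)^2\,\frac{\|T^{-1}Y\|_*}{q}.
\end{equation}
We can bound the last factor without reference to $J$:
\[
\|T^{-1}Y\|_*\le\sum_{m\in J}\frac{\|T^{-1}y_m\|}{\sqrt m}\le q+\sum_{m\ge1}\Big(\frac{\|T^{-1}y_m\|}{\sqrt m}-1\Big)_+ .
\]
For $b\ge0$ we have $\sum_{m\ge1}(b/\sqrt m-1)_+\le\int_0^{b^2}(b/\sqrt u-1)\,du=b^2$. The $y_m$ are identically distributed, so the right side has expectation at most
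\[
q+\E\|T^{-1}y\|^2=q+\sum_{a:\,\sigma_a>0}\frac{\sigma_a^2}{(\sigma_a+\eta_q)^2}\le3q .
\]
Substituting into \eqref{eq:horn} gives
\[
\E\delta_q^*\le6000\Big[\Big(\frac1q\sum_{a\le q}\sqrt{\sigma_a}\Big)^2+\eta_q\Big].
\]

It remains to sum over $q$. By Hardy's inequality, the first terms in the brackets sum to at most $4\nu$. For the second terms, note that $\sum_q\eta_q$ is a seminorm of the sequence $\sigma$. On the indicator of $\{1,\dots,j\}$ its value is $\sum_{q<j}\sqrt{(j-q)/q}\le2j$. The sequence $\sigma$ is a combination of these indicators with coefficients $\sigma_j-\sigma_{j+1}\ge0$. Therefore $\sum_q\eta_q\le\sum_j2j(\sigma_j-\sigma_{j+1})=2\nu$.
\end{proof}

Let $\psi(u)=\sqrt{1+u}-1$, and let $\bar\psi_N=\E_y\psi(y^\top Q_Ny)$, where only $y$ is averaged.

\begin{lemma}\label{lem:moments}
For every $N$ we have $\E\bar\psi_N^2\le C\nu^2$ and $\E\psi(y^\top Q_Ny)^2\le C\min(\kappa,N)\,\nu^2$.
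\end{lemma}

\begin{proof}
The function $\psi(u)/u=1/(1+\sqrt{1+u})$ is decreasing, and $Q_N\succeq mP_m$ for $m\le N$. Hence
\[
\psi(y^\top Q_Ny)=\sum_{m\le N}\frac{y^\top P_my}{1+\sqrt{1+y^\top Q_Ny}}\le\sum_{m\le N}\frac{\psi(m\,y^\top P_my)}{m}.
\]
We have $\psi(\lambda)\le\lambda/(1+\lambda)$ for $\lambda\le1$, and $\psi(\lambda)\le\sqrt{1+\lambda}$ always. By Lemmas~\ref{lem:loo} and~\ref{lem:large},
\[
\E\bar\psi_N\le\sum_m\frac{\E\psi(\lambda_m)}{m}\le\sum_a\sum_{m\ge1}\frac{\sigma_a^2}{1+m^2\sigma_a^2}+C\nu\le\Big(\frac\pi2+C\Big)\nu .
\]

To pass to the second moment, define $P'_m,Q'_N,\bar\psi'_N$ from the subsequence $y_1,y_3,\dots$, and define $P''_m,Q''_N,\bar\psi''_N$ from $y_2,y_4,\dots$. Then $P_{2m}\preceq P_{2m-1}\preceq P'_m$, so $Q_N\preceq Q_{2N}\preceq2Q'_N$. Since $\psi(2u)\le2\psi(u)$, we get $\bar\psi_N\le2\bar\psi'_N$. Likewise $\bar\psi_N\le2\bar\psi''_N$. The variables $\bar\psi'_N$ and $\bar\psi''_N$ are independent, and each has the law of $\bar\psi_N$. So
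\[
\E\bar\psi_N^2\le4\E\bar\psi'_N\bar\psi''_N=4(\E\bar\psi_N)^2\le C\nu^2 .
\]

Now put $Z=y^\top Q_Ny$. Since $\psi(u)^2\le u$ and $Q_N\preceq NI$, we have $\E\psi(Z)^2\le N\Tr\Lambda\le N\nu^2$. For the bound in terms of $\kappa<\infty$, fix $Q_N$ and let $\mu=\E_yZ$, which we may assume is positive. The variable $Z$ is a sum of squares of linear forms in $y$, so the triangle inequality in $L^2$ gives $\E_yZ^2\le\kappa\mu^2$. Two applications of Cauchy--Schwarz give
\[
\bar\psi_N\ge\frac{\mu^2}{\E_yZ(1+\sqrt{1+Z})}\ge\frac{\mu}{1+\sqrt{1+\kappa\mu}} .
\]
Since $\psi(u)^2\le\min(u,u^2/4)$, we also have $\E_y\psi(Z)^2\le\min(\mu,\kappa\mu^2/4)$. With $b=\kappa\mu$, it follows that
\[
\E_y\psi(Z)^2\le\kappa\,\min(1/b,1/4)\,(1+\sqrt{1+b})^2\,\bar\psi_N^2\le3\kappa\,\bar\psi_N^2,
\]
because the function of $b$ is largest at $b=4$. Taking expectations completes the proof.
\end{proof}

\subsection{Proofs of the upper bounds}

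\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $b\in\R^n$ write $|b|_p=(\frac1n\sum_s|b_s|^p)^{1/p}$. Let $u_s=\|z_{2s-1}\|$ and $v_t=\|z_{2t}\|$. By Lemma~\ref{lem:exact} and validity, $\err_{st}\le\gamma u_sv_t/\sqrt k$. Hence
\[
\Err_p\le\frac{\gamma}{\sqrt k}\big(\E|u|_p^2\cdot\E|v|_p^2\big)^{1/2}.
\]
By symmetry it suffices to prove $\E|u|_p^2\le C(1+\min(\kappa,n)^{2-2/p}\nu^2)$.

In the notation of Lemma~\ref{lem:norm} with $\ell=0$, put $b_s=\psi(y^\top Q_{\ceil{s/2}}\,y)$, where $y=\Sigma_W^{1/2}x_s$. That lemma gives $\E'u_s^2\le14(1+b_s)^2$. Since $2/p\ge1$, Minkowski's inequality gives
\[
\E'|u|_p^2\le\Big(\frac1n\sum_s(\E'u_s^2)^{p/2}\Big)^{2/p}\le14(1+|b|_p)^2\le28(1+|b|_p^2).
\]
By Lemma~\ref{lem:moments}, $\E b_s^2\le C\min(\kappa,n)\nu^2$ for each $s$, and the same bound holds for $\E|b|_2^2$. The conditional mean of $b_s$ given $\theta_X,x_1,\dots,x_{s-1}$ is $\bar\psi_{\ceil{s/2}}$. The martingale differences $b_s-\bar\psi_{\ceil{s/2}}$ are orthogonal, so
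\[
\E|b|_1^2\le2\max_{N\le n}\E\bar\psi_N^2+\frac2{n^2}\sum_s\E b_s^2\le C\nu^2 .
\]
Finally, $|b|_p\le|b|_1^{2/p-1}|b|_2^{2-2/p}$. H\"older's inequality then gives
\[
\E|b|_p^2\le(\E|b|_1^2)^{2/p-1}(\E|b|_2^2)^{2-2/p}\le C\min(\kappa,n)^{2-2/p}\nu^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
If $\min(s,t)\le k$, one of the two vectors is supported on the first $2k$ coordinates and the estimate is exact. Otherwise apply Lemma~\ref{lem:norm} with $\ell=k$, so that $m_0\ge k/2$ and $z$ is the part of $z_{2s-1}$ that gets projected. Put $Z=y^\top Q_{m_0,N}\,y$ and $\phi(u)=u/(1+u)$. Since $Z\ge m\,y^\top P_my$ for $m_0\le m\le N$,
\[
\phi(Z)\le\phi(m_0\,y^\top P_{m_0}y)+\sum_{m_0<m\le N}\frac{\phi(m\,y^\top P_my)}{m}.
\]
By Lemma~\ref{lem:loo},
\[
\E\phi(Z)\le\sum_a\Big(\frac{m_0\sigma_a^2}{1+m_0^2\sigma_a^2}+\int_{m_0}^\infty\frac{\sigma_a^2\,du}{1+u^2\sigma_a^2}\Big)
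\le\sum_a\min\Big(3\sigma_a,\frac2{m_0}\Big)\le3\nu_q+\frac{4q}k .
\]
Markov's inequality for $\|z\|^2-1\ge0$, applied under $\E'$, now gives
\[
\Pr[\|z\|^2>2]\le\E\min(1,14Z)\le15\E\phi(Z)\le45\nu_q+60q/k .
\]
The same holds for $w_t$. If both projected parts have squared norm at most $2$, Chebyshev's inequality bounds the probability of an error above $\epsilon$ by $4\gamma^2/(k\epsilon^2)$. Restoring $\tau$ gives \eqref{eq:tail}.

For the second claim we show that $\nu_q\le\epsilon\sqrt{2q}$. This is a weak form of the lower bound in \cite{BGM19,BCH25}, and we include a proof. The SVD of $\Sigma_X^{1/2}\Sigma_W^{1/2}$ provides linear functions $\alpha_a$ and $\beta_a$, for $\sigma_a>0$, that are orthonormal in $L^2(\X)$ and $L^2(\W)$ and satisfy $\ip{x,w}=\sum_a\sigma_a\alpha_a(x)\beta_a(w)$ almost surely. For almost every $(f,g)$, the kernel $\ip{f(x),g(w)}$ is square integrable and has rank at most $q$. So the matrix
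\[
M_{ab}=\E_{x,w}\big[\ip{f(x),g(w)}\,\alpha_a(x)\beta_b(w)\big]
\]
has rank at most $q$. Unbiasedness gives $\E M=\diag(\sigma_a)$, and Bessel's inequality gives $\E\|M-\diag(\sigma_a)\|_F^2\le\epsilon^2$. By the Eckart--Young theorem, $\sum_{a>q}\sigma_a^2\le\epsilon^2$. The submatrix $M'$ on the indices above $q$ therefore has $\E\|M'\|_F^2\le2\epsilon^2$, and
\[
\nu_q=\E\Tr M'\le\sqrt q\,\E\|M'\|_F\le\epsilon\sqrt{2q}.
\]
With the stated $k$ and $\tau$, the right side of \eqref{eq:tail} is at most $4\gamma^2\delta+90\sqrt2\,\delta+120\delta^3$.
\end{proof}

\subsection{Proof of the lower bound}

Once $x_1,\dots,x_N$ have been sketched, their estimated inner products with any later vector lie in a fixed $k$-dimensional subspace of $\R^N$. The next lemma shows that such a subspace cannot serve an unpredictable vector. We write $b_J$ for the restriction of $b$ to the coordinates in $J$.

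\begin{lemma}\label{lem:subspace}
There is an absolute constant $c_1>0$ with the following property. Fix $v>0$ and the law of a random subspace $\mathcal V\subseteq\R^N$ of dimension at most $k$. There is a set $\mathcal G\subseteq\R^N$ such that:
\begin{enumerate}
\item Every Gaussian measure with covariance $\succeq vI$, and any mean, gives $\mathcal G$ probability at least $1-2^{-N}$.
\item For every fixed $b\in\mathcal G$, every set $J$ of at least $N/2$ coordinates, and every random vector $\hat b\in\mathcal V$ with $\E\|\hat b_J\|^2<\infty$,
\[
c_1\sqrt{vN}\le\|b_J-\E\hat b_J\|+\sqrt{4k/N}\,\big(\E\|\hat b_J\|^2\big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_J$ be the orthogonal projection of $\R^J$ onto $\{u_J:u\in\mathcal V\}$. Since $\Tr\E\Pi_J\le k$, at most $N/4$ eigenvalues of $\E\Pi_J$ exceed $4k/N$. The other eigenvectors span a deterministic subspace of dimension $j\ge N/4$. Let $b'$ be the projection of $b_J$ onto it. Define $\mathcal G$ by requiring $\|b'\|\ge c_1\sqrt{vN}$ for every $J$ with $|J|\ge N/2$.

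Under a Gaussian measure as in the statement, $b'$ has density at most $(2\pi v)^{-j/2}$. The unit ball of $\R^j$ has volume at most $(2\pi e/j)^{j/2}$. So a given $J$ violates the requirement with probability at most $(4ec_1^2)^{j/2}$, which is at most $4^{-N}$ if $c_1$ is small. A union bound over $J$ proves the first claim. For the second,
\[
\|b'\|^2=\ip{b_J-\E\hat b_J,b'}+\E\ip{\hat b_J,\Pi_Jb'},\qquad \E\|\Pi_Jb'\|^2\le\frac{4k}N\|b'\|^2 .
\]
Apply Cauchy--Schwarz to both terms and divide by $\|b'\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\rho=3/\kappa$, $m=\ceil{10\rho n}$ and $N=\lfloor n/2\rfloor$. Since $\rho n\ge3$, we have $30\le m\le11\rho n$. Draw a $d\times m$ matrix $H$ with independent standard Gaussian entries. Given $H$, the sources are
\[
x\sim N(0,I_d/d),\qquad w=\rho^{-1/2}\zeta Hg,
\]
where $\zeta\sim\mathrm{Bernoulli}(\rho)$ and $g\sim N(0,I_m)$ are independent. Their kurtosis is $3/\rho=\kappa$. Also $\nu=\|H\|_*/\sqrt d$, so $\E\nu^2\le m\E\|H\|_F^2/d=m^2$. It suffices to find $H$ with $\nu\le8m$ and $\Err_p\ge c\rho^{1/p-1}m/\sqrt k$, since we may rescale $\W$ by the fixed factor $1/(8m)$. Probabilities below are over $H$, the stream and the seed.

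Let $X$ have columns $x_1,\dots,x_N$. Let $\mathcal V$ be the column space of the $N\times k$ matrix with rows $\tilde x_1,\dots,\tilde x_N$. Its law over the coins is determined by the seed and the first $2N$ arrivals. Let $\mathcal G$ be the set from Lemma~\ref{lem:subspace} for this law and $v=m/(16\rho)$. For $t>N$ put $b=X^\top w_t$, and call $t$ \emph{hard} if $\zeta_t=1$, $b\in\mathcal G$ and $\|b\|^2\le160vN$.

\emph{Hard indices are common.} Fix $t>N$ and condition on $\zeta_t=1$. Let $g^\perp$ be the component of $g_t$ orthogonal to all $g_s$ with $s\le N$ and $\zeta_s=1$. Each of the following steps discards probability at most $1/10$.
\begin{enumerate}
\item At most $m/2$ of $\zeta_1,\dots,\zeta_N$ equal $1$. This follows from Markov's inequality.
\item $\|g^\perp\|^2\ge m/8$. After the first step, this variable is chi-squared with $j\ge m/2\ge15$ degrees of freedom. It is below $j/4$ with probability at most $(e^{3/4}/4)^{j/2}$.
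\item $X^\top X\succeq I/2$. This holds for large $d$ by the law of large numbers.
\item $b\in\mathcal G$. To see this, condition on the seed, on $X$, on all $\zeta_s$ and $g_s$, and on $w_1,\dots,w_N$. This determines $\mathcal G$ and $H(g_t-g^\perp)$, while $Hg^\perp$ still has law $N(0,\|g^\perp\|^2I_d)$. So $b$ is Gaussian with covariance $\rho^{-1}\|g^\perp\|^2X^\top X\succeq vI$, and Lemma~\ref{lem:subspace} applies.
\item $\|b\|^2\le160vN$. This follows from Markov's inequality, as $\E[\|b\|^2\mid\zeta_t=1]=Nm/\rho=16vN$.
\end{enumerate}
Thus each $t>N$ is hard with probability at least $\rho/2$. Let $K$ be the number of hard indices and let $\mu=\rho(n-N)\ge1$. Then $\E K\ge\mu/2$. Since $K\le\sum_{t>N}\zeta_t$, we have $\E K^2\le2\mu^2$. The Paley--Zygmund inequality gives $\Pr[K\ge\mu/4]\ge1/32$. Also $\Pr[\nu>8m]\le1/64$. Hence there is an $H$ with $\nu\le8m$ for which $\Pr[K\ge\mu/4\mid H]\ge1/64$.

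\emph{Hard indices have large errors.} Let $t$ be hard. The vector of estimates $\hat b=(\ip{\tilde x_s,\tilde w_t})_{s\le N}$ lies in $\mathcal V$. Let $J$ consist of the $\ceil{N/2}$ indices $s\le N$ with the smallest $\err_{st}$, and put $D^2=\sum_{s\in J}\err_{st}^2$. At least $N/2$ indices $s\le N$ have $\err_{st}\ge D/\sqrt N$, so we may assume that $D$ is finite. Then $(\E_R\|\hat b_J\|^2)^{1/2}\le\sqrt{160vN}+D$. If $n/k$ exceeds a large enough constant, Lemma~\ref{lem:subspace} gives
\[
\tfrac12c_1\sqrt{vN}\le\|b_J-\E_R\hat b_J\|+\sqrt{4k/N}\,D .
\]
For an unbiased sketch the first term on the right vanishes, so $D/\sqrt N\ge\frac14c_1\sqrt{vN/k}$. For an arbitrary sketch each of the two terms is at most $D$, so $D/\sqrt N\ge\frac14c_1\sqrt{vN/n}$.

Finally, $m\le11\rho n$ implies $\sqrt{vN}\ge cm/\rho$. So with probability at least $1/64$, a fraction $c\rho$ of all $n^2$ pairs have $\err_{st}\ge cm/(\rho\sqrt k)$ in the unbiased case. This gives $\Err_p\ge c\rho^{1/p-1}m/\sqrt k$. In the biased case we get the same bound with $\sqrt n$ in place of $\sqrt k$.
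\end{proof}

\begin{remark}\label{rem:order}
Some interleaving of the sources is necessary. Suppose that all the $x$'s arrive before all the $w$'s. Run the proof above with $\rho=m=1$, $N=n$ and $v=1/200$, letting $t$ range over all of $1,\dots,n$. Now $\mathcal V$ is independent of $H$, so the first step and the conditioning on earlier $w$'s are not needed, and $g^\perp=g_t$. The second step becomes $\Pr[g_t^2<1/100]\le1/10$, and the bound on $\|b\|^2$ becomes $2000vN$. It follows that every unbiased online sketch has $\Err_1\ge c\sqrt{n/k}$ on some Gaussian sources with $\nu\le1$.
\end{remark}

\end{document}
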